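# SECOND ORDER REGULAR LIFTS OF CONVEX SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which convex sets can be made second order regular by adding variables, that is, which are affine images of closed convex second order regular sets. We show that the convex hull $K$ of a compact set $S\subset\mathbb R^n$ has such a lift, compact and finite dimensional, if the faces of $K$ of codimension at least two contain a bounded number of points of $S$. This covers every compact convex set that is planar or strictly convex, with no smoothness assumption. In contrast, the moment body of degree four in nine variables and the cone of nonnegative quartic forms in 31 variables have no such lift, even in a Hilbert space. Each of their lifts has a tangent direction whose outer second order tangent set is empty.

**Key words.** second order regularity, second order tangent sets, extended formulations, moment bodies, nonnegative polynomials, semidefinite programming

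**AMS subject classifications.** 49J52, 52A20, 90C22, 90C34

## 1. Introduction.

Consider the problem

$$\operatorname*{Min}_{x}\ f(x)\quad\text{subject to}\quad G(x)\in K, \tag{1.1}$$

with smooth data and a closed convex set $K$. Bonnans, Cominetti, and Shapiro [3] showed that, under Robinson's constraint qualification, second order growth at a solution is characterized by parabolic curves when $K$ is *second order regular*. They verified this property for the cone of positive semidefinite matrices. It also holds for $C^2$-cone reducible sets [4]. The later theory of parabolic regularity [10] weakens it, but still works with nonempty second order tangent sets.

Second order regularity depends on how the constraint is written. The epigraph of $|x|^{3/2}$ has an empty second order tangent set at the origin in the horizontal direction. It is nevertheless the projection of a set defined by a linear matrix inequality, and that set is second order regular. In general, if $K=\pi(L)$ with $\pi$ affine, then (1.1) is equivalent to

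$$\operatorname*{Min}_{x,y}\ f(x)\quad\text{subject to}\quad G(x)-\pi(y)=0,\quad y\in L. \tag{1.2}$$

This raises the question studied here: *can a convex set always be made second order regular by adding variables?*

Lifts have mostly been studied over prescribed cones [8]. Semidefinite lifts exist for compact convex semialgebraic sets satisfying smoothness and curvature conditions [9], and for planar convex semialgebraic sets and closed convex hulls of semialgebraic curves [13]. Scheiderer [14] proved that they do not exist for suitable moment bodies and cones of nonnegative forms, and further examples appear in [2, 7]. Those obstructions rest on sums of squares. The obstruction in [12] concerns products of cones with short chains of faces. Neither applies to an arbitrary second order regular set, which need not be semialgebraic and can have long chains of faces.

We prove two results. The first gives a second order regular lift of $K=\operatorname{conv}S$, with $S\subset\mathbb R^n$ compact, whenever the faces of codimension at least two contain a bounded number of points of $S$. For compact sets in the plane, infinite curvature, a dense set of corners, and oscillation as in [3, Example 2.1] can therefore all be removed by lifting.

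The second shows that the answer in general is negative. Every lift $L$ of the moment body of degree four in nine variables has a point $y$ and a tangent direction $d$ such that

$$\operatorname{dist}(y+td,L)\ge c\,t^{4/3},\qquad 0<t\le1,$$

for some $c>0$. Here $L$ may be any closed convex subset of a Hilbert space. With more variables and higher degree, the exponent comes arbitrarily close to one. The idea of translating and rescaling a nonnegative polynomial at a generic point is due to Scheiderer [14], and Fawzi [7] expressed it through smooth selections of a semialgebraic lift. We use it to construct a tangent direction, and we obtain the smoothness by averaging, so that no assumption on the lift is needed.

Section 2 contains the definitions and a smoothing result. Regular lifts are constructed in section 3, and the obstruction is proved in section 4. Section 5 applies both results to conic representations.

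We write $|\cdot|$ for Euclidean and Hilbert norms, $t_+:=\max\{t,0\}$, and $\sigma(\lambda,K):=\sup_{x\in K}\langle\lambda,x\rangle$. The relative interior of $K$ is $\operatorname{ri}K$. A compact convex set is *strictly convex* if its nonempty proper faces are points. The distance to the empty set is $+\infty$.

## 2. Regular sets and lifts.

Let $L$ be a closed subset of a Hilbert space and let $y\in L$. The inner second order tangent set in the direction $d$ is

$$T^2_L(y,d):=\{w:\operatorname{dist}(y+td+\tfrac12t^2w,L)=o(t^2)\text{ as }t\downarrow0\}.$$

The outer set $O^2_L(y,d)$ is obtained by requiring this only along some sequence $t_j\downarrow0$. If $L$ is convex, its tangent cone $T_L(y)$ is the closed convex cone generated by $L-y$.

Following [3], $L$ is second order regular at $y$ if

$$y+t_jd+\tfrac12t_j^2w_j\in L,\quad t_j\downarrow0,\quad t_jw_j\to0\quad\Longrightarrow\quad\operatorname{dist}(w_j,T^2_L(y,d))\to0. \tag{2.1}$$

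We abbreviate this to *regular at $y$*, and call $L$ *regular* if it holds at all points. If $L$ is convex and regular at $y$, then $T_L^2(y,d)=O_L^2(y,d)\ne\emptyset$ for every $d\in T_L(y)$.

DEFINITION 1. *A lift of a convex set $K\subset\mathbb R^N$ is a closed convex subset $L$ of a Hilbert space, together with a continuous affine map $\pi$ such that $\pi(L)=K$. The lift is regular if $L$ is regular.*

Regularity is a local property, and it may be checked within the affine hull. We use the following finite dimensional facts from [3, section 4].

- **(R1)** A closed convex cone is regular at the origin. Polyhedra, cones of positive semidefinite matrices, and finite products of regular sets are regular. The product rule also holds pointwise.
- **(R2)** Let $G$ be $C^2$ near $y$, and let $Q$ be closed, convex, and regular at $G(y)$. If Robinson's condition $0\in\operatorname{int}\{G(y)+\operatorname{range}DG(y)-Q\}$ holds, then $G^{-1}(Q)$ is regular at $y$.

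We say that closed sets $L,L'$ *osculate* at $y\in L\cap L'$ if every point $y'$ of either set lies within $o(|y'-y|^2)$ of the other, as $y'\to y$.

LEMMA 2.1. *If $L$ and $L'$ osculate at $y$ and one of them is regular at $y$, then so is the other.*

*Proof.* The two sets have the same second order tangent sets at $y$. A sequence as in (2.1) can be moved from one set to the other by changing $w_j$ by $o(1)$. □

The next result allows us to check regularity on only part of a lift.

PROPOSITION 2.2. *Let $L_0\subset L_1\subset\mathbb R^N$ be nonempty compact convex sets, and suppose that $L_1$ is regular at every point of $L_0$. Then there is a regular compact convex set $L$ with $L_0\subset L\subset L_1$.*

*Proof.* We may assume that $N\ge1$ and $L_1$ has an interior point $\bar y$. With $d\lambda$ the uniform probability measure on the unit sphere, set

$$\gamma(y):=\max_{|\lambda|=1}\{\langle\lambda,y\rangle-\sigma(\lambda,L_1)\},\qquad \psi(y):=\int\big(\langle\lambda,y\rangle-\sigma(\lambda,L_0)\big)_+^3\,d\lambda .$$

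The function $\gamma$ is convex and 1-Lipschitz, with $L_1=\{\gamma\le0\}$ and $\gamma(\bar y)<0$. The function $\psi$ is convex and $C^2$, vanishes exactly on $L_0$, and is at most $\operatorname{dist}(\cdot,L_0)^3$.

Let $\rho$ be a smooth even probability density supported in the unit ball, and put

$$\Gamma(y,\tau):=\int\gamma(y+\tau\xi)\rho(\xi)\,d\xi.$$

This function is jointly convex and even in $\tau$, hence nondecreasing in $\tau\ge0$. It is smooth for $\tau>0$. Consequently $h(y):=\Gamma(y,\psi(y))$ is convex, is $C^2$ outside $L_0$, and satisfies

$$\gamma\le h\le\gamma+\operatorname{dist}(\cdot,L_0)^3. \tag{2.2}$$

Let $L:=\{h\le0\}$, so that $L_0\subset L\subset L_1$.

For $y\in L_0$ and small $t>0$, (2.2) gives

$$h(y+t(\bar y-y))\le t\gamma(\bar y)+t^3|\bar y-y|^3<0.$$

Thus $h(y^*)<0$ for some $y^*$, and (R2) shows that $L$ is regular at the points of $L\setminus L_0$.

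Now let $y\in L_0$ and let $y'\in L_1$ be close to $y$. Since $h(y')\le|y'-y|^3$, we have $(1-\theta)y'+\theta y^*\in L$ for $\theta:=|y'-y|^3/|h(y^*)|$. Hence $L$ and $L_1$ osculate at $y$, and Lemma 2.1 applies. □

## 3. Existence of regular lifts.

THEOREM 3.1. *Let $K$ be the convex hull of a nonempty compact set $S\subset\mathbb R^n$. Suppose that, for some integer $r$, every face of $K$ of dimension at most $\dim K-2$ contains at most $r$ points of $S$. Then $K$ has a compact, finite dimensional, regular lift.*

COROLLARY 3.2. *A nonempty compact convex set $K\subset\mathbb R^n$ has such a lift in each of the following cases:*

(i) *$\dim K\le2$;*

(ii) *$K$ is strictly convex;*

(iii) *$\dim K=3$ and the set of extreme points of $K$ is closed.*

*Proof.* In (i) and (ii) take $S=K$ and $r=1$. In (iii) take the set of extreme points for $S$, and $r=2$. □

To prove the theorem, we first add one variable to obtain regularity along a given polytope in $K$. This construction depends on the polytope in a Hölder continuous way. We then parameterize the polytopes so that this dependence vanishes to second order.

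### 3.1. A local construction.

In this subsection $K\subset\mathbb R^n$ is compact and convex, has diameter at most one, and contains a ball with center $\bar x$ and radius $\eta>0$. For $\lambda\in\mathbb R^n$ and $b=(b_1,\dots,b_r)\in K^r$, put

$$\ell_\lambda(x):=\sigma(\lambda,K)-\langle\lambda,x\rangle,\qquad p_\lambda(b):=\min_i\ell_\lambda(b_i).$$

The function $\lambda\mapsto p_\lambda(b)$ is nonnegative, positively homogeneous, and 1-Lipschitz. For $x\in K$ define

$$V(x,b):=\min\{s\ge0:\ \ell_\lambda(x)\ge p_\lambda(b)-s\,p_\lambda(b)^{2/3}\text{ for all }|\lambda|=1\}.$$

LEMMA 3.3. *The function $V(\cdot,b)$ is finite and convex on $K$, vanishes on $\Delta:=\operatorname{conv}\{b_1,\dots,b_r\}$, and satisfies*

$$|V(x,b)-V(x',b')|\le|x-x'|^{1/3}+3\max_i|b_i-b_i'|^{1/3}. \tag{3.1}$$

*Its epigraph $E_b\subset K\times\mathbb R$ is regular at $(x_0,0)$ for every $x_0\in\operatorname{ri}\Delta$.*

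*Proof.* For $p>0$ and $q\ge0$ let $\varphi(p,q):=(p-q)_+p^{-2/3}$, and let $\varphi(0,q):=0$. Then

$$V(x,b)=\sup_{|\lambda|=1}\varphi(p_\lambda(b),\ell_\lambda(x)).$$

This gives finiteness, convexity, and vanishing on $\Delta$. Since $0\le\partial_p\varphi\le p^{-2/3}$ for $p>q$, we have $|\varphi(p,q)-\varphi(p',q)|\le3|p-p'|^{1/3}$. Also

$$|\varphi(p,q)-\varphi(p,q')|\le p^{-2/3}\min\{p,|q-q'|\}\le|q-q'|^{1/3}.$$

These two estimates prove (3.1).

Write $p_\lambda=p_\lambda(b)$, and let $W$ be the linear span of the vectors $b_i-x_0$. Consider the closed convex cone

$$Q:=\{(\xi,s):\ s\ge0,\ \langle\lambda,\xi\rangle\le s\,p_\lambda^{2/3}\text{ for all }\lambda\in W^\perp,\ |\lambda|=1\}.$$

By homogeneity of $p_\lambda$, its points also satisfy these inequalities for $\lambda\in W^\perp$ with $|\lambda|\le1$. Since $\ell_\lambda(x_0)=p_\lambda$ on $W^\perp$, we have $E_b\subset(x_0,0)+Q$. By (R1) and Lemma 2.1, it suffices to prove that these two sets osculate.

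Since $x_0\in\operatorname{ri}\Delta$, there is $c>0$ with $\max_i\langle\nu,b_i-x_0\rangle\ge2c|\nu|$ for all $\nu\in W$. Let $(\xi,s)\in Q$ with $|\xi|\le c$, and set $x:=x_0+\xi$. Decompose a unit vector as $\lambda=\lambda'+\nu$, with $\lambda'\in W^\perp$ and $\nu\in W$. Using $p_{\lambda'}\le p_\lambda+|\nu|$, we obtain

$$\begin{aligned}\ell_\lambda(x)-p_\lambda&=\max_i\langle\nu,b_i-x_0\rangle-\langle\nu,\xi\rangle-\langle\lambda',\xi\rangle\\&\ge c|\nu|-s|\nu|^{2/3}-s\,p_\lambda^{2/3}\ \ge\ -c^{-2}s^3-s\,p_\lambda^{2/3}.\end{aligned}$$

Moreover, $p_\lambda-sp_\lambda^{2/3}\ge-s^3$. Thus $(x,s)$ violates the convex inequalities

$$\ell_\lambda(x)\ge(p_\lambda-s\,p_\lambda^{2/3})_+,\qquad|\lambda|=1,$$

by at most $\varepsilon:=(1+c^{-2})s^3$. Together with $s\ge0$, these inequalities define $E_b$. They hold with slack $\eta$ at $(\bar x,1)$, because $p_\lambda\le1$. Therefore, for small $s$,

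$$(1-\varepsilon/\eta)(x,s)+(\varepsilon/\eta)(\bar x,1)\in E_b,$$

and $\operatorname{dist}((x,s),E_b)=O(s^3)$. □

### 3.2. The global construction.

We use Assouad's theorem [1] in the following form. For every $n$ and $\alpha\in(0,1)$ there are $k$, $C$, and a map $g:\mathbb R^n\to\mathbb R^k$ such that

$$3|a-a'|^\alpha\le|g(a)-g(a')|\le C|a-a'|^\alpha\quad\text{for all }a,a'. \tag{3.2}$$

The inverse of $g$ is nonconstant, yet flat to high order at every point of its domain, as in Whitney's example [15].

DEFINITION 2. *Let $S$ be a nonempty compact subset of a finite dimensional compact convex set $K$. The pair $(S,K)$ satisfies condition $(\mathrm H_r)$ if $K$ is regular at every convex combination, with positive weights, of more than $r$ distinct points of $S$.*

PROPOSITION 3.4. *Suppose that $(S,K)$ satisfies $(\mathrm H_r)$, with $r\ge1$. Then there are a pair $(S',K')$ satisfying $(\mathrm H_{r-1})$ and an affine map $\pi$ such that $\pi(S')=S$ and $\pi(K')\subset K$.*

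*Proof.* If $K$ is a point there is nothing to prove. Otherwise, after passing to its affine hull and rescaling, we are in the setting of section 3.1.

Take $g$ as in (3.2) with $\alpha:=1/(9r)$. For $z\in\mathbb R^k$, choose $\Psi(z)\in S$ so that $g(\Psi(z))$ is a point of $g(S)$ nearest to $z$. For $a\in S$ we have $|g(\Psi(z))-g(a)|\le2|z-g(a)|$. Hence $|\Psi(z)-a|^\alpha\le\min\{1,\frac23|z-g(a)|\}$, and so

$$|\Psi(z)-a|^{1/3}\le|\Psi(z)-a|^{1/(3r)}\le\min\{\tfrac12|z-g(a)|^2,\ |z-g(a)|^3\}. \tag{3.3}$$

Let $B$ be a closed ball containing $g(S)$ in its interior. For $Z=(z_1,\dots,z_r)\in B^r$ put

$$\Psi(Z):=(\Psi(z_1),\dots,\Psi(z_r)),\qquad P_Z(z):=\prod_{i=1}^r|z-z_i|^2 .$$

By Lemma 3.3, $V(a,\Psi(Z))\le\min_i|a-\Psi(z_i)|^{1/3}$. Bounding this minimum by the geometric mean and using (3.3), we get

$$V(a,\Psi(Z))\le\tfrac12P_Z(g(a)),\qquad a\in S. \tag{3.4}$$

Let $X$ be the affine space of linear functionals $m$, on the polynomials of degree at most $2r$ on $\mathbb R^k$, such that $m(1)=1$. Let $\delta_z\in X$ denote evaluation at $z$. Define

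$$H(x,m):=\sup_{Z\in B^r}\{V(x,\Psi(Z))-m(P_Z)\},\qquad(x,m)\in K\times X. \tag{3.5}$$

The functions in braces are convex, equicontinuous, and uniformly bounded on bounded sets, so $H$ is convex and continuous. Set

$$S':=\{(a,\delta_{g(a)}):a\in S\},\qquad\pi(x,m):=x.$$

Let $K'$ be the intersection of $\{H\le0\}$ with a closed ball containing $S'$ in its interior.

Consider a convex combination

$$y_0=(x_0,m_0)=\sum_{i=1}^j\mu_i(b_i,\delta_{g(b_i)}),$$

with $\mu_i>0$ and distinct $b_i\in S$. By (3.4) and convexity,

$$V(x_0,\Psi(Z))-m_0(P_Z)\le-\tfrac12m_0(P_Z)\le0. \tag{3.6}$$

In particular $S'\subset K'$. We must show that $K'$ is regular at $y_0$ when $j\ge r$.

Suppose first that $j>r$. Then $P_Z$ cannot vanish at all the points $g(b_i)$, so $m_0(P_Z)$ has a positive minimum on $B^r$. Thus $H(y_0)<0$, and $K'$ coincides near $y_0$ with $K\times X$. This set is regular at $y_0$ by $(\mathrm H_r)$.

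Suppose now that $j=r$. Put $b:=(b_1,\dots,b_r)$ and $Z_0:=(g(b_1),\dots,g(b_r))$. The nonnegative function $Z\mapsto m_0(P_Z)$ vanishes exactly at the permutations of $Z_0$. Its quadratic part at $Z_0$ is the positive definite form

$$\sum_i\mu_i|z_i-g(b_i)|^2\prod_{l\ne i}|g(b_i)-g(b_l)|^2 .$$

By the implicit function theorem, there are $c>0$ and a ball $U\subset B^r$ centered at $Z_0$ with the following property. For $m$ near $m_0$, the function $Z\mapsto m(P_Z)$ has on $U$ a minimizer $Z(m)$ and a minimum value $v(m)$, both smooth in $m$, and

$$m(P_Z)\ge v(m)+c|Z-Z(m)|^2,\qquad Z\in U. \tag{3.7}$$

We may assume that $\operatorname{diam}U\le c/12$.

At $y_0$, the expression in braces in (3.5) vanishes for $Z=Z_0$. By (3.6), it is bounded above by a negative constant outside the permuted copies of $U$. By equicontinuity and symmetry, the supremum in (3.5) may therefore be restricted to $U$ for $(x,m)$ near $y_0$. For $Z\in U$, (3.1) and (3.3) give

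$$|V(x,\Psi(Z))-V(x,b)|\le3|Z-Z_0|^3\le c|Z-Z(m)|^2+12|Z(m)-Z_0|^3 .$$

Using (3.7) for an upper bound on $H$, and $Z=Z(m)$ for a lower bound, we obtain

$$H(x,m)=V(x,b)-v(m)+O(|m-m_0|^3), \tag{3.8}$$

uniformly for $x\in K$ near $x_0$.

We have $v(m_0)=0$ and $Dv(m_0)e=e(P_{Z_0})$. Since $P_{Z_0}$ is not constant, there is $e$ with $e(1)=0$ and $Dv(m_0)e>0$. Thus $(x,m)\mapsto(x,v(m))$ is a submersion at $y_0$. The point $x_0$ lies in the relative interior of $\operatorname{conv}\{b_1,\dots,b_r\}$. By Lemma 3.3 and (R2), the locally defined set

$$\{(x,m):(x,v(m))\in E_b\}$$

is regular at $y_0$. By (3.8), for a large constant $C'$, replacing $m$ by $m+C'|m-m_0|^3e$ takes points of this set near $y_0$ into $K'$, and points of $K'$ near $y_0$ into this set. The two sets osculate, so $K'$ is regular at $y_0$. □

*Proof of Theorem* 3.1. Let $x$ be a convex combination, with positive weights, of more than $r$ distinct points of $S$. The face having $x$ in its relative interior contains all these points, so its dimension is at least $\dim K-1$. Near $x$, the set $K$ then coincides with its affine hull or with a half-space of it. Hence $(\mathrm H_r)$ holds.

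Applying Proposition 3.4 $r$ times, we obtain a pair $(S_0,K_0)$ satisfying $(\mathrm H_0)$ and an affine map $\pi$ with $\pi(S_0)=S$ and $\pi(K_0)\subset K$. Condition $(\mathrm H_0)$ says that $K_0$ is regular at every point of $\operatorname{conv}S_0$. Proposition 2.2 gives a regular compact convex set $L$ between $\operatorname{conv}S_0$ and $K_0$, and then $\pi(L)=K$. □

## 4. Sets without regular lifts.

A tangent direction of $K$ need not be the image of a tangent direction of a lift. This is what allows a lift to remove infinite curvature. We now describe a situation in which no lift can do so.

### 4.1. Test families.

DEFINITION 3. *Let $k,s,p$ be positive integers. A test family of type $(k,s,p)$ consists of nonnegative polynomials $q_\varepsilon$ on $\mathbb R^k$, $0\le\varepsilon\le1$, and a finite difference operator*

$$\Delta_hu(z):=h^{-s}\sum_ic_i\,u(z+ha_i)$$

*such that*

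(i) *$\sum_ic_iq(a_i)=0$ for every polynomial $q$ of degree less than $s$;*

(ii) *$q_\varepsilon(ha_i)=\varepsilon^{p+1}$ for all $h>0$ whenever $c_i<0$;*

(iii) *$\Delta_hq_\varepsilon(0)\to-(p+1)\varepsilon$ as $h\downarrow0$.*

The polynomials in the next two examples are those of Choi and Lam [5] and of Motzkin [11]. They are nonnegative by the arithmetic-geometric mean inequality.

EXAMPLE 4.1. On $\mathbb R^3$ let

$$q_\varepsilon(z):=z_1^2z_2^2+z_2^2z_3^2+z_3^2z_1^2-4\varepsilon z_1z_2z_3+\varepsilon^4 .$$

Let $\Sigma$ consist of the four vectors in $\{-1,1\}^3$ whose coordinates have product one, and put

$$\Delta_hu(z):=h^{-3}\Big[\tfrac14\sum_{a\in\Sigma}u(z+ha)-\tfrac12\sum_{i=1}^3\big(u(z+he_i)+u(z-he_i)\big)+2u(z)\Big].$$

This operator annihilates $1$, $z_i$, and $z_iz_j$. Its negative coefficients occur on the coordinate axes, where $q_\varepsilon=\varepsilon^4$. Finally, $\Delta_hq_\varepsilon(0)=3h-4\varepsilon$. This is a test family of type $(3,3,3)$.

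EXAMPLE 4.2. For $p\ge2$, on $\mathbb R^p$ let

$$q_\varepsilon(z):=z_1^2\cdots z_p^2\big(|z|^2-(p+1)\varepsilon\big)+\varepsilon^{p+1}.$$

Let $\Delta_h$ be the composition, over $i=1,\dots,p$, of the operators

$$u\mapsto\frac{u(\cdot+he_i)-2u+u(\cdot-he_i)}{2h^2}.$$

A monomial of degree less than $2p$ has degree at most one in some variable, so it is annihilated. Negative coefficients occur only at points with a zero coordinate, and $\Delta_hq_\varepsilon(0)=ph^2-(p+1)\varepsilon$. This is a test family of type $(p,2p,p)$.

For a closed convex set $L$, consider the following property: there are $y\in L$, $d\in T_L(y)$, and $c>0$ such that

$$\operatorname{dist}(y+td,L)\ge c\,t^{1+1/p},\qquad0<t\le1. \tag{4.1}$$

If $p\ge2$, this implies $O^2_L(y,d)=\emptyset$, so $L$ is not regular.

LEMMA 4.3. *Fix a test family of type $(k,s,p)$, a closed convex subset $L$ of a Hilbert space, a point $z_0\in\mathbb R^k$, and a sequence $h_j\downarrow0$. Suppose that a point $u(z)\in L$ is given for each $z$ of the form $z_0+h_ja_i$, and that the sequence $\Delta_{h_j}u(z_0)$ is bounded. Suppose also that there are affine functions $f_\varepsilon$, nonnegative on $L$ and with a common Lipschitz constant, such that $f_\varepsilon(u(z))=q_\varepsilon(z-z_0)$ for these $z$. Then $L$ has property* (4.1).

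*Proof.* Let $y$ be an infinite convex combination of the points $u(z_0+h_ja_i)$ with $c_i<0$. Choose all weights positive and decreasing fast enough for absolute convergence. Then $y\in L$, and $f_\varepsilon(y)=\varepsilon^{p+1}$ by (ii).

If $u'$ is one of these points and $\theta$ is its weight, then $y=\theta u'+(1-\theta)u''$ with $u''\in L$. Thus

$$y-u'=\theta^{-1}(1-\theta)(u''-y)\in T_L(y).$$

Since $\sum_ic_i=0$, we can write

$$\Delta_{h_j}u(z_0)=h_j^{-s}\sum_ic_i\big(u(z_0+h_ja_i)-y\big).$$

Each term belongs to $T_L(y)$, whatever the sign of $c_i$. A subsequence of these sums converges weakly to some $d$, and $d\in T_L(y)$ because this cone is closed and convex. By (iii),

$$f_\varepsilon(y+td)=\varepsilon^{p+1}-(p+1)t\varepsilon .$$

For $\varepsilon=t^{1/p}$ this equals $-p\,t^{1+1/p}$. As the functions $f_\varepsilon$ are nonnegative on $L$ and uniformly Lipschitz, (4.1) follows. □

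### 4.2. Averaging over planes.

To apply Lemma 4.3 to an arbitrary lift, we need a selection with bounded differences of order $s$. We obtain it from the classical fact that integration over almost every family of parallel planes increases smoothness (see Falconer [6]).

THEOREM 4.4. *Fix a test family of type $(k,s,p)$. Let $K\subset\mathbb R^N$ be convex, let $\Omega$ be the closed unit ball of $\mathbb R^n$ with $n\ge k+2s$, and let $x:\Omega\to K$ be continuous. Suppose that for every affine map $A:\mathbb R^n\to\mathbb R^k$ there are affine functions $f_\varepsilon$, $0\le\varepsilon\le1$, nonnegative on $K$ and with a common Lipschitz constant, such that*

$$f_\varepsilon(x(\omega))=q_\varepsilon(A\omega),\qquad\omega\in\Omega. \tag{4.2}$$

*Then every lift of $K$ has property* (4.1).

*Proof.* Let $(L,\pi)$ be a lift, and let $\phi(\omega)$ be the element of least norm in $L\cap\pi^{-1}(x(\omega))$. If $\omega_j\to\omega$, every weak limit of a subsequence of $\phi(\omega_j)$ lies in $L\cap\pi^{-1}(x(\omega))$. Hence $|\phi|$ is lower semicontinuous, and by Baire's theorem it is bounded on some open ball $\Omega_0\subset\Omega$.

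If in addition $|\phi(\omega_j)|\to|\phi(\omega)|$, uniqueness of the element of least norm gives $\phi(\omega_j)\to\phi(\omega)$ weakly, and hence strongly. Thus $\phi$ is continuous on every set on which $|\phi|$ is continuous. By Lusin's theorem, $\phi$ is strongly measurable.

Choose a nonzero smooth function $\chi\ge0$ with compact support in $\Omega_0$, and let $F:=\chi\phi$, extended by zero. For an orthogonal $n\times n$ matrix $R$ and $z\in\mathbb R^k$, put

$$F_R(z):=\int_{\mathbb R^{n-k}}F(R(z,z'))\,dz',\qquad\chi_R(z):=\int_{\mathbb R^{n-k}}\chi(R(z,z'))\,dz'.$$

The first integral is a Bochner integral, defined for $z$ outside a null set. The Fourier transforms satisfy $\widehat{F_R}(\xi)=\widehat F(R(\xi,0))$. Integrating with respect to Haar measure and using polar coordinates, we get

$$\int\!\!\int_{\mathbb R^k}|\xi|^{n-k}\,|\widehat{F_R}(\xi)|^2\,d\xi\,dR=c_{n,k}\int_{\mathbb R^n}|\widehat F|^2<\infty,$$

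where finiteness follows from Plancherel's theorem for Hilbert space valued functions. Fix $R$ for which the inner integral is finite. Since $F_R\in L^2$ and $n-k\ge2s$, the function $F_R$ belongs to the Sobolev space $H^s$.

Let $W\subset\mathbb R^k$ be an open ball on whose closure $\chi_R>0$. Choose a smooth compactly supported function $\zeta$ equal to $1/\chi_R$ on $W$, and set $u:=\zeta F_R\in H^s$. Let $A_0\omega$ denote the first $k$ coordinates of $R^T\omega$. For $z\in W$ outside a null set $\mathcal N$, the vector $u(z)$ is the mean of $\phi$ with respect to a probability measure on the plane $\{A_0\omega=z\}$. In particular $u(z)\in L$.

By Definition 3(i) and Taylor's formula, the Fourier multiplier of $\Delta_h$ is bounded by $C|\xi|^s$, uniformly in $h$. Hence $\Delta_hu$ is bounded in $L^2$. By Fatou's lemma,

$$\liminf_{j\to\infty}|\Delta_{1/j}u(z_0)|<\infty$$

for almost every $z_0$. Choose such a point $z_0\in W$ for which none of the countably many points $z_0+a_i/j$ lies in $\mathcal N$. Then choose a subsequence $h_j$ of $1/j$ along which the differences are bounded and all the points $z_0+h_ja_i$ lie in $W$.

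Take the functions $f_\varepsilon$ associated with $A:=A_0-z_0$. The affine function $f_\varepsilon\circ\pi$ is nonnegative on $L$. By (4.2), its value at $\phi(\omega)$ is $q_\varepsilon(z-z_0)$ whenever $A_0\omega=z$. It therefore has the same value at the mean $u(z)$, for $z\in W\setminus\mathcal N$. Lemma 4.3 completes the proof. □

### 4.3. Moment bodies and nonnegative forms.

The moment body of degree $\delta$ in $n$ variables is the compact convex semialgebraic set

$$M_{n,\delta}:=\operatorname{conv}\{(\omega^\beta)_{1\le|\beta|\le\delta}:\ \omega\in\mathbb R^n,\ |\omega|\le1\}.$$

THEOREM 4.5. *None of the following sets has a regular lift. More precisely, each of their lifts has property* (4.1) *with the stated exponent:*

(i) *$M_{n,\delta}$ for $n\ge9$ and $\delta\ge4$, with exponent $4/3$;*

(ii) *$M_{n,\delta}$ for $n\ge5p$ and $\delta\ge2p+2$, where $p\ge2$ is an integer, with exponent $1+1/p$;*

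(iii) *the cone of nonnegative quartic forms in at least $31$ variables, with exponent $4/3$.*

*Proof.* For (i) and (ii), use Examples 4.1 and 4.2, respectively, and let $x(\omega)$ be the vector of monomials. The polynomials $q_\varepsilon\circ A$ are nonnegative and have degree at most $\delta$, and their coefficients are bounded for $0\le\varepsilon\le1$. They therefore define affine functions as required in Theorem 4.4.

For (iii), use Example 4.1 with $n=9$. An affine map $A:\mathbb R^9\to\mathbb R^3$ has 30 coefficients. For fixed $\omega$, the function $(A,\varepsilon)\mapsto q_\varepsilon(A\omega)$ is a nonnegative quartic form on $\mathbb R^{31}$. Let $x(\omega)$ be this form, and let $f_\varepsilon$ be evaluation at $(A,\varepsilon)$, with any further variables set to zero. □

Fewer variables suffice if the lift is required to be semialgebraic.

PROPOSITION 4.6. *The set $M_{n,\delta}$ has no finite dimensional semialgebraic regular lift if $n\ge3$ and $\delta\ge4$, or if $n\ge2$ and $\delta\ge6$.*

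*Proof.* Use Example 4.1 in the first case and Example 4.2 with $p=2$ in the second. For a semialgebraic lift, the selection of least norm is semialgebraic. Its restriction $u$ to the first $k$ coordinates is therefore $C^s$ near some point $z_0$. By Taylor's formula, $\Delta_hu(z_0)$ is bounded as $h\downarrow0$. Lemma 4.3 applies to the affine functions defined by the polynomials $q_\varepsilon(\cdot-z_0)$ in these $k$ variables. □

## 5. Conic representations.

Combining sections 3 and 4 gives an obstruction that also covers cones which are not regular. Call a cone *admissible* if it is a cone of positive semidefinite matrices, a closed convex cone of dimension at most three, or a cone over a finite dimensional strictly convex compact set. The exponential cone, the three dimensional power cones, and the $p$-norm cones with $1<p<\infty$ are admissible.

COROLLARY 5.1. *No set listed in Theorem* 4.5 *is an affine image of $Q\cap\mathcal A$, where $Q$ is a finite product of admissible cones and $\mathcal A$ is an affine subspace.*

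*Proof.* It suffices to show that a nonempty set $Q\cap\mathcal A$ has a regular lift. Replace $Q$ by its smallest face containing $Q\cap\mathcal A$. Up to linear isomorphism this is again a product of admissible cones, and now $\mathcal A$ meets $\operatorname{ri}Q$.

Each factor has a finite dimensional regular lift. Indeed, semidefinite cones are regular, and so are the cones of dimension at most three that contain a line, since they are polyhedral. Every other nonzero factor is the cone over a set covered by Corollary 3.2. If $L'$ is a compact regular lift of that set, the cone generated by $L'\times\{1\}$ is a lift of the factor. This cone is regular at the origin by (R1), and elsewhere by (R2) applied to $(y,\tau)\mapsto y/\tau$.

Thus $Q=\pi(L)$ with $L$ finite dimensional and regular. Since $\pi(\operatorname{ri}L)=\operatorname{ri}Q$, the affine subspace $\pi^{-1}(\mathcal A)$ meets $\operatorname{ri}L$. By (R2), applied within the affine hull of $L$, the set $L\cap\pi^{-1}(\mathcal A)$ is a regular lift of $Q\cap\mathcal A$. □

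*Remarks.* (i) For products of semidefinite cones, the lift in this proof is semialgebraic. Proposition 4.6 therefore recovers Scheiderer's result [14] that the moment bodies listed there have no semidefinite representation. Apart from semialgebraicity, the only property of spectrahedra used is that their second order tangent sets are nonempty.

(ii) Theorem 3.1 supplies the regularity hypothesis of [3, Theorem 4.1] for problem (1.2). The resulting conditions concern second order growth in $(x,y)$, which is a different property from growth in $x$ alone. We do not claim that the lifts of section 3 are semialgebraic or computationally tractable.

(iii) The two main theorems do not characterize the sets with regular lifts. In particular, we do not know whether every compact convex set in $\mathbb R^3$ has one, or whether $M_{3,4}$ and $M_{2,6}$ have regular lifts that are not semialgebraic.
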